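\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\setenumerate{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Replicable vs.\ Separable Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint choices of two decision makers are separable if they are a mixture of independent individual rules. When individual behavior is unrestricted, separability can be verified by extending the joint rule to finitely many virtual replicas of the second decision maker. We determine when this remains true once each decision maker follows a model, meaning an arbitrary compact convex set of probabilistic choice rules on finitely many finite menus. Finitely many replicas suffice if and only if the first model is a simplex or the second is a product of simplices. Equivalently, we determine when the one-sided extendibility hierarchy of two given finite-dimensional proper cones terminates. The result contains the finite-dimensional case of Barker's conjecture on the entangleability of cones and gives a new proof of it. For models generated by deterministic choice functions, we also settle the question for any number of decision makers and any choice of whom to replicate. In particular, if two random utility maximizers face all menus from four or more alternatives, then for every number of replicas some nonseparable rule passes the test.
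\end{abstract}

\section{Introduction}

An analyst who looks for interaction usually has a theory of how people choose on their own. Can the purchases of two neighbors be explained by correlated preferences, each of them transitive? Can the bids of two firms be explained by common shocks, if each firm responds monotonically to its own costs? Can a panel of choices be explained by tastes that change over time, with no effect of one period's menu on another period's choice? In each case the null hypothesis says that the decision makers (DMs) act separately and that each of them obeys a given model. This paper determines when such a hypothesis can be tested exactly by replicating a DM.

The replica test was brought to stochastic choice by \citet{KAPG} and \citet{KPA}. If two DMs act separately, one can imagine $k$ copies of the second DM, each related to the first DM exactly as the original is. The test asks whether this imaginary group has a joint rule that satisfies all products of the individual restrictions. \citet{KPA} identify two situations in which passing the test proves separability. If behavior is unrestricted, one replica per menu is enough. If one DM's model has a unique representation as a mixture of types, a single replica is enough. Random utility on all menus from four alternatives is covered by neither result.

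Our main result, Theorem~\ref{thm:main}, shows that these two mechanisms are the only ones. Let $P$ and $Q$ be compact convex sets of probabilistic choice rules on finitely many finite menus, and replicate the DM whose model is $Q$. Some finite number of replicas characterizes separability if and only if $P$ is a simplex or $Q$ is a product of simplices. The models may have infinitely many extreme points, and their boundaries need not be smooth. When $Q$ is a product of simplices, Theorem~\ref{thm:count} bounds the number of replicas needed. It gives the exact number if $P$ is not a polytope or has a facet that is a simplex.

For models generated by deterministic choice functions, the condition has a behavioral meaning. Such a model is a product of simplices exactly when its menus split into brackets, with no restrictions across brackets and a unique representation within each. For these models Theorem~\ref{thm:many} covers any number of DMs, any subset of whom may be replicated. It implies that no finite replica test characterizes separable random utility, either on all menus from four or more alternatives or on all binary menus from three or more.

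\paragraph{Literature Review.}
Separable random utility is studied by \citet{CMT}, \citet{Li}, and \citet{KAPG}. The sufficiency of one replica per menu has antecedents in physics \citep{TDS,MAG}. For general cones, \citet{AMP} prove that passing the test for \emph{every} $k$ implies separability, and \citet{ZKSP} give an error bound of order $k^{-1/2}$.

Two earlier theorems are closest to ours. \citet{ALPP} prove the conjecture of \citet{Barker}, which in our language says that the test with $k=1$ is exact only if one of the models is a simplex.\footnote{An infinite-dimensional version appears in a recent preprint \citep{Inf}, which also uses second derivatives that exist almost everywhere. All spaces in our paper are finite dimensional.} \citet[Theorem~2]{AMP} prove that $k$ replicas suffice \emph{simultaneously for all $P$} if and only if $Q$ is a product of at most $k$ simplices. For any other $Q$, this says that the test fails against some partner. It leaves open whether the test fails against the partner the analyst actually faces. We show that it fails against every partner that is not a simplex. Our proof uses their geometric description of products of simplices, but not the theorem of \citet{ALPP}, which we recover.

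We borrow three further ideas. Evaluating at a point outside the model, where the affine hulls of faces meet, is from \citet{AMP}. Passing to faces of a cone and of its dual follows the retract arguments of \citet{ALP} and \citet{Dobben}. The upper bound in Theorem~\ref{thm:count} rests on Helly's theorem, which \citet{ZG} use to bound the number of settings in a tight Bell inequality.

\paragraph{Roadmap.}
Section~\ref{sec:example} defines the test and shows by example how it fails. Section~\ref{sec:general} states the characterization. Section~\ref{sec:apps} treats bracketing, groups of DMs, and random utility. Section~\ref{sec:concl} concludes. Proofs not given in the text are in the appendix.

\section{A Difficulty with Replicating Rational Decision Makers: Rare Collusion}\label{sec:example}

\paragraph{One DM.}
DM $t$ faces a finite menu $M_t(x)$ for each value $x$ of a covariate with finite support $X_t$. A probabilistic choice rule is a vector listing a probability distribution on each menu. A \emph{model} is a nonempty compact convex set $P$ of such rules.

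A \emph{choice-function model} is the convex hull of a set of allowable deterministic choice functions, written as vectors of zeros and ones. The unrestricted model allows all choice functions. The random utility model allows those that maximize a strict ranking. Other models, such as mixtures of logit rules over a compact set of coefficients, need not be polytopes. In fact, every finite-dimensional compact convex set is affinely isomorphic to a model, because the rules on $J$ binary menus form the cube $[0,1]^J$.

The \emph{restrictions} of $P$ are the vectors $h$ with $h'p\geq0$ for all $p\in P$.

\paragraph{Several DMs.}
A joint rule $\rho$ lists a distribution over choice profiles for each profile of covariates.

\begin{definition}
Given models $P_1,\dots,P_T$, a joint rule $\rho$ is \emph{separable} if it is a convex combination of Kronecker products $p_1\otimes\dots\otimes p_T$ with $p_t\in P_t$. It satisfies the \emph{separable restrictions} if
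\[
(h_1\otimes\dots\otimes h_T)'\rho\geq0
\]
whenever $h_t$ is a restriction of $P_t$ for every $t$.
\end{definition}

The separable restrictions always include no-signaling: summing out one DM's choice gives a distribution that does not depend on her covariate. For unrestricted models they say nothing more.

\paragraph{Replicas.}
Consider two DMs, Merry with model $P$ and Pippin with model $Q$. The next definition is that of \citet{KPA}, with the restrictions of the models imposed on the extension.

\begin{definition}
The rule $\rho$ is \emph{$k$-marginalizable} if Merry and $k$ replicas of Pippin, each with model $Q$, have a joint rule that satisfies the separable restrictions and whose marginal on Merry and any one replica is $\rho$. The $k$-replica test is \emph{exact} if every $k$-marginalizable rule is separable. We write $k^*(P,Q)$ for the least such $k\geq1$, and $k^*(P,Q)=\infty$ if there is none.
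\end{definition}

Separable rules pass every test, and the tests become more demanding as $k$ grows.

\paragraph{Rare Collusion.}
Let Merry be unrestricted on two binary menus, with choices $Y_0,Y_1\in\{0,1\}$. Let Pippin be a random utility maximizer on $\{a,b\}$, $\{b,c\}$, and $\{a,c\}$. Let $s_1$, $s_2$, and $s_3$ indicate that he picks $b$ from the first menu, $c$ from the second, and $c$ from the third. Transitivity gives $s_3\leq s_1+s_2$. Every separable rule therefore satisfies the Bell-type inequality
\[
S(\rho)=\E[s_1]+\E[Y_0(s_2-s_3)]+\E[Y_1(s_3-s_1)]\geq0.
\]
Indeed, for the four values of $(Y_0,Y_1)$ the integrand equals $s_1$, $s_2$, $s_3$, or $s_1+s_2-s_3$.

Now let Merry choose by tossing a fair coin. On a fraction $\alpha$ of occasions, Pippin learns Merry's menu and choice and adopts the ranking in Table~\ref{tab:rare}. On all other occasions he uses $a\succ b\succ c$. Call the resulting rule $\rho_\alpha$.

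\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
Merry's covariate & Merry picks $1$ & Merry picks $0$\\
\hline\hline
$0$ & $b\succ c\succ a$ & $a\succ c\succ b$\\
\hline
$1$ & $b\succ a\succ c$ & $c\succ a\succ b$\\
\hline
\end{tabular}
\caption{Pippin's ranking when he colludes.}\label{tab:rare}
\end{table}

\begin{proposition}
For every $k$, the rule $\rho_{1/k}$ is $k$-marginalizable but not separable.
\end{proposition}

\begin{proof}
The rankings in each row are reverses of each other, so $\rho_1$ satisfies no-signaling. Given Merry's menu and choice, Pippin is rational. Hence $\rho_1$ satisfies the separable restrictions. To extend $\rho_{1/k}$, let one replica, drawn uniformly, collude, and let the others use $a\succ b\succ c$. Finally, $S(\rho_\alpha)=\alpha(\frac12-\frac12-\frac12)<0$.
\end{proof}

The collusive rule is a version of the box of \citet{PR}, and the dilution by $1/k$ is familiar from work on inefficient detectors \citep{MP}. For $k\geq3$, Theorem~1 of \citet{KPA} shows that $\rho_{1/k}$ is a mixture of pairs of choice functions. Every such mixture, however, requires Pippin to have cyclic choices with positive probability. Once he is known to be rational, collusion at any positive rate violates separability, and no fixed number of replicas catches all rates.

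\section{A General Characterization of Exact Replica Tests}\label{sec:general}

\subsection{Characterization via Products of Simplices}

A model is a simplex when each of its rules is a unique mixture of its extreme points. It is a \emph{product of simplices} when it is affinely isomorphic to a Cartesian product of finitely many simplices. A single point counts as a simplex.

\begin{theorem}\label{thm:main}
For any models $P$ and $Q$, the following are equivalent:
\begin{enumerate}
\item The $k$-replica test is exact for some finite $k$.
\item $P$ is a simplex or $Q$ is a product of simplices.
\end{enumerate}
Moreover, $k^*(P,Q)=1$ if and only if $P$ or $Q$ is a simplex.
\end{theorem}

The new content is that (i) implies (ii). The converse is known, and the last sentence is the theorem of \citet{ALPP}, which we deduce from the equivalence.

The example of Section~\ref{sec:example} exploits a vertex of a three-dimensional model at which four restrictions bind. A general model may have no such vertex, and may have neither facets nor points of positive curvature. The proof therefore proceeds differently. We first pass to a counterexample of least dimension. On each side, Alexandrov's theorem then supplies two boundary points with second-order expansions. The key estimate shows that second-order contact survives replication: if a line from $x\in Q$ to a point $z$ touches $Q$ to second order at $x$, then every normalized product $p$ of $k$ restrictions satisfies $|p(z)|\leq\text{const}\cdot\sqrt{p(x)}$. The constant depends on $k$, but the exponent does not.

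This yields a Bell inequality and a $k$-marginalizable rule on which the inequality takes a fixed negative value, up to four error terms of orders $t_1/t_2$, $t_2/t_3$, $t_3/t_4$, and $t_4/t_1$. If one of the four contacts is flatter than quadratic, the scales $t_i$ can be chosen to make all four errors small. In the remaining case both sides are curved, and a rank argument produces the nonseparable rule.

\subsection{The Number of Replicas}

\begin{theorem}\label{thm:count}
Let $P$ contain more than one rule, and let $Q$ be a product of $m\geq1$ simplices of positive dimension.
\begin{enumerate}
\item If $P$ is not a polytope, then $k^*(P,Q)=m$.
\item If $P$ is a polytope with $N$ vertices, and $\nu$ is the largest number of vertices lying outside one facet, then
\[
\min\{m,\nu\}\leq k^*(P,Q)\leq\min\{m,N-\dim P\}.
\]
The two bounds coincide if some facet of $P$ is a simplex.
\end{enumerate}
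\end{theorem}

The number $N-\dim P-1$ is the dimension of the set of type distributions that represent an interior rule of $P$. Thus one replica suffices under unique representation, and each dimension of nonidentification costs at most one more. If both DMs are unrestricted, Merry has $J$ binary menus, and Pippin has $m$ nonsingleton menus, then
\[
\min\{m,2^{J-1}\}\leq k^*\leq\min\{m,2^J-J\}.
\]
One replica per menu is therefore necessary whenever $m\leq2^{J-1}$.

\section{Applications}\label{sec:apps}

\subsection{Bracketing}

Call a choice-function model \emph{bracketed} if its menus can be partitioned into groups with two properties. First, allowable behaviors on different groups can be combined freely. Second, within each group the allowable behaviors are linearly independent vectors. In the unrestricted model each menu is its own group. In a model with a unique representation all menus form one group.

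\begin{proposition}\label{prop:bracket}
A choice-function model is a product of simplices if and only if it is bracketed.
\end{proposition}

\subsection{Many Decision Makers}

Consider $T\geq2$ DMs, who may also be interpreted as time periods, and a set $\mathcal R$ of DMs to be replicated. A rule $\rho$ is now $k$-marginalizable if there is a joint rule for $k$ replicas of each DM in $\mathcal R$, and one copy of each other DM, that satisfies the separable restrictions and returns $\rho$ whenever one copy of each DM is retained. Call DM $t$ \emph{resolved} if $P_t$ is a simplex, or if $t\in\mathcal R$ and $P_t$ is a product of simplices.

\begin{theorem}\label{thm:many}
Suppose that (a) some DM outside $\mathcal R$ has a model that is not a simplex, or (b) all models are choice-function models. Then the replica test is exact for some finite $k$ if and only if at most one DM is unresolved.

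Under (b), if two DMs are unresolved, there is $\gamma>0$ such that, for every $k$, some $k$-marginalizable rule is at Euclidean distance at least $\gamma/k^2$ from the separable rules. If one of these two DMs is not replicated, the bound improves to $\gamma/k$.
\end{theorem}

\subsection{Random Utility}

\begin{cor}\label{cor:rum}
Suppose that each of $T\geq2$ DMs follows the random utility model, either on all menus from $n\geq4$ alternatives or on all binary menus from $n\geq3$ alternatives. Whichever DMs are replicated, the replica test is not exact for any finite $k$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:many} and Proposition~\ref{prop:bracket}, it suffices to show that these models are not bracketed.

Suppose all menus are observed. If $a\neq b$ belong to a menu $M$, one cannot pick $a$ from the grand set and $b$ from $M$. So all nonsingleton menus belong to one group. But the choice functions of the rankings $abcd$ and $badc$ have the same sum as those of $abdc$ and $bacd$, with any other alternatives placed last in a fixed order \citep{Fishburn}.

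Suppose the menus are binary. The three menus drawn from any triple belong to one group, since otherwise a cycle would be allowable. So again there is one group. But a ranking and its reverse always sum to the vector of ones, which gives a linear dependence.
\end{proof}

Thus a characterization of separable or dynamic random utility by replicas cannot be truncated at any level in these domains.

\begin{remark}
Our negative results concern the replica test as defined above. A pair of choice-function models always has other finite characterizations. For example, in the spirit of \citet{SA}, take $|X_2|+1$ replicas and require in addition that replicas facing the same menu make the same choice. The first $|X_2|$ replicas then reveal a choice function, and the restrictions on the last replica force that function to be allowable.
\end{remark}

\section{Conclusions}\label{sec:concl}

Replicating one of two DMs gives a finite and exact test of separability in just two situations: the other DM's model has a unique representation, or the replicated model is a product of models that do. In every other case, each finite test accepts some nonseparable rule. For choice-function models, the same classification governs groups of any size. We have not classified general convex models when every DM whose model is not a simplex is replicated, and we have not treated infinitely many menus.

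\appendix
\section{General Results for Cones and Proofs}

Covariates and alternatives play no role below, and we reuse their letters for points and vectors.

\subsection{Setup}\label{app:setup}

Let $C$ be a \emph{proper cone} in a finite-dimensional real space $V$: it is closed and convex, has nonempty interior, and contains no line. Its dual cone is $C^*\subseteq V^*$. The cone is \emph{simplicial} if it is generated by a basis. This holds for $C$ if and only if it holds for $C^*$.

A \emph{body} is a nonempty finite-dimensional compact convex set $Q$. Its interior and boundary are taken in $\aff Q$. Let $A(Q)$ be the affine functions on $\aff Q$, and let $A_+(Q)$ be those that are nonnegative on $Q$. For $q\in\partial Q$, put
\[
N_q=\{\ell\in A_+(Q):\ell(q)=0\}.
\]
Let $\Pi_k(Q)$ be the polynomials of degree at most $k$ on $\aff Q$. A \emph{$k$-product} is a product of $k$ elements of $A_+(Q)$. Since $1\in A_+(Q)$, shorter products are included.

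A linear map $\rho:A(Q)\to V$ is \emph{separable} if it is a finite sum $\rho(\ell)=\sum_i\ell(q_i)c_i$ with $q_i\in Q$ and $c_i\in C$. Separable maps form a closed convex cone. The map $\rho$ is \emph{$k$-extendible} if it is the restriction of a linear map $R:\Pi_k(Q)\to V$ that sends every $k$-product into $C$. The pair $(C,Q)$ is \emph{$k$-exact} if every $k$-extendible map is separable.

\begin{theorem}\label{thm:cones}
Let $C$ be a proper cone and $Q$ a body. The pair $(C,Q)$ is $k$-exact for some $k$ if and only if $C$ is simplicial or $Q$ is a product of simplices. It is $1$-exact if and only if $C$ is simplicial or $Q$ is a simplex.
\end{theorem}

This is Theorem~\ref{thm:main}, with $V=\spn P$ and $C$ the cone generated by $P$. To see this, note that if $h$ vanishes on a model, then both $h$ and $-h$ are restrictions. The separable restrictions therefore place an extension in $V\otimes(\spn Q)^{\otimes k}$, which is the space of $k$-linear maps from $A(Q)$ to $V$. They also say that this map sends $A_+(Q)^k$ into $C$. Averaging over permutations of the replicas makes the map symmetric. Symmetric $k$-linear maps on $A(Q)$ correspond to linear maps on $\Pi_k(Q)$ through $(\ell_1,\dots,\ell_k)\mapsto\ell_1\cdots\ell_k$, and summing out a replica amounts to inserting the constant $1$. Hence the $k$-marginalizable rules are the nonzero $k$-extendible maps, scaled to have total probability one.

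Besides elementary convexity and Helly's theorem, we use four published results.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Alexandrov's theorem} \citep[Section~2.6]{Schneider}. Almost every boundary point $x$ of a body $K$ of dimension at least two is \emph{regular}. This means that $K$ has a unique supporting hyperplane at $x$ and, in coordinates centered at $x$, is locally the epigraph of a function $\psi(d)=\beta(d)+o(|d|^2)$ on that hyperplane, where $\beta$ is a positive semidefinite quadratic form.
\item A polytope of dimension at least three that is both simple and simplicial is a simplex \citep[\S12]{Brondsted}.
\item A polytope is a product of simplices if and only if $\aff\bigcap_iF_i=\bigcap_i\aff F_i$ for every family of faces, where $\aff\emptyset=\emptyset$ \citep[Theorem~3]{AMP}.
\item A simple polytope whose vertices have coordinates in $\{0,1\}$ is a product of simplices \citep{KW}. This is needed only for Theorem~\ref{thm:many}.
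\end{enumerate}

\subsection{Exactness Passes to Smaller Pairs}

\begin{lemma}\label{lem:extend}
Let $D$ and $D'$ be proper cones, and let $E=D\cap\ker a$, with $a\in D^*$, be a nonzero exposed face of $D$. A bilinear form on $\spn E\times\spn D'$ that is positive on $(E\setminus\{0\})\times(D'\setminus\{0\})$ extends to a bilinear form that is positive on $(D\setminus\{0\})\times(D'\setminus\{0\})$.
\end{lemma}

\begin{proof}
Take any bilinear extension and any $b\in\inter (D')^*$. On the compact set of pairs of unit vectors in $D\times D'$, the extension is positive near the zero set of $a\otimes b$. Elsewhere $a\otimes b$ is bounded away from zero. Add a large multiple of $a\otimes b$.
\end{proof}

Faces of cones are regarded as proper cones in their spans. For $q\in\partial Q$, let $Q_q$ be a base of the dual cone of $N_q$. Then $A_+(Q_q)=N_q$ and $\dim Q_q<\dim Q$.

\begin{lemma}\label{lem:hered}
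Suppose that $(C,Q)$ is $k$-exact.
\begin{enumerate}
\item $(C',Q)$ and $(C,Q')$ are $k$-exact for every nonzero exposed face $C'$ of $C$ and every nonempty exposed face $Q'$ of $Q$.
\item $(E^*,Q)$ is $k$-exact for every nonzero exposed face $E$ of $C^*$.
\item $(C,Q_q)$ is $1$-exact for every $q\in\partial Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A $k$-extendible map for either smaller pair gives one for $(C,Q)$, in the second case by first restricting polynomials to $\aff Q'$. Write it as $\rho(\ell)=\sum_i\ell(q_i)c_i$ with $c_i\neq0$. In the first case $\sum_ic_i=\rho(1)\in C'$, so every $c_i\in C'$. In the second case, let $f\in A_+(Q)$ have zero set $Q'$ in $Q$. Then $\sum_if(q_i)c_i=\rho(f)=0$, so every $q_i\in Q'$.

(ii) Let $D'$ be the convex cone generated by the $k$-products. It is proper in $\Pi_k(Q)$, because the $k$-products that equal one at a fixed interior point form a compact spanning set. An extension for $(E^*,Q)$ is a bilinear form that is nonnegative on $E\times D'$. Perturb it slightly to make it positive on nonzero pairs. Lemma~\ref{lem:extend} turns it into an extension for $(C,Q)$, whose restriction to $A(Q)$ has the form $\sum_i\ell(q_i)c_i$. Each $c_i$, restricted to $\spn E$, belongs to $E^*$. So the perturbed map is separable, and the original one is separable by closedness.

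(iii) Let $\omega:\spn N_q\to V$ send $N_q$ into $C$. By closedness we may assume that it sends $N_q\setminus\{0\}$ into $\inter C$. By Lemma~\ref{lem:extend} it extends to a map $\rho$ that sends $A_+(Q)$ into $C$. The formula
\[
R(\ell_1\cdots\ell_k)=\sum_{j=1}^k\rho(\ell_j)\prod_{i\neq j}\ell_i(q)
\]
shows that $\ell\mapsto\rho(\ell)+(k-1)\ell(q)\rho(1)$ is $k$-extendible, and hence separable. This map equals $\omega$ on $\spn N_q$. Evaluation at a point of $Q$ restricts to an element of $N_q^*$, so $\omega$ is separable.
\end{proof}

\subsection{Second-Order Contact}

Let $K$ be closed and convex, and let $x\in K$. A vector $d$ \emph{grazes} $K$ at $x$ if $\dist(x+td,K)=O(t^2)$ as $t\to0$ from both sides. It is \emph{flat} at $x$ if this distance is $o(t^2)$. An affine function that is nonnegative on $K$ and vanishes at $x$ is constant along every direction that grazes $K$ at $x$.

Now let $K$ be a body of dimension at least two, and fix $e\in\inter K$. The functions $\ell\in A_+(K)$ with $\ell(e)=1$ have a common Lipschitz constant. The \emph{tangent functional} at a regular point $x$ is the unique such function $f$ with $f(x)=0$. It has the following properties.

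\begin{enumerate}[label=(R\arabic*)]
\item $f$ spans an extreme ray of $A_+(K)$, because it spans the face $N_x$.
\item Every $d$ parallel to $\{f=0\}$ grazes $K$ at $x$, and it is flat if $\beta(d)=0$.
\item If no nonzero vector is flat at $x$, there is $\gamma>0$ with $f(q)\geq\gamma|q-x|^2$ for all $q\in K$.
\end{enumerate}

For (R3), note that $\beta$ is then positive definite, which gives the inequality near $x$. Applying it to $x+\theta(q-x)$, for a small fixed $\theta>0$, gives it on all of $K$ with a smaller constant.

\begin{lemma}\label{lem:count}
Suppose that the body $K$ is not a polytope, that its proper exposed faces are polytopes, and that $N_q$ is polyhedral for every $q\in\partial K$. Then $K$ has infinitely many tangent functionals. For each tangent functional $f$, all but finitely many tangent functionals $g$ satisfy $f+g>0$ on $K$.
\end{lemma}

\begin{proof}
Regular points are dense in $\partial K$. If there were finitely many tangent functionals, their zero sets in $K$ would cover $\partial K$. These sets are polytopes, so $K$ would be a polytope.

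If $f+g$ vanishes somewhere on $K$, its zero set is a face of the polytope $K\cap\{f=0\}$ and contains a vertex $q$ of that polytope. By (R1), $g$ spans an extreme ray of $N_q$. There are finitely many such vertices and rays.
\end{proof}

The next lemma carries second-order contact from single restrictions to their products.

\begin{lemma}\label{lem:prod}
Fix $k$ and $e\in\inter Q$. Let $x\in Q$ and $z\in\aff Q$, and suppose that $z-x$ grazes $Q$ at $x$. There are a constant $\Lambda>0$ and a function $\kappa\geq0$, with $\kappa(t)=O(t)$ as $t\downarrow0$, such that every $k$-product $p$ satisfies
\begin{align}
|p(z)|&\leq\Lambda\sqrt{p(x)p(e)},\label{eq:sqrt}\\
|p(z)|&\leq p(x)/t+\kappa(t)p(e)\qquad\text{for all }t>0.\label{eq:lin}
\end{align}
If $z-x$ is flat at $x$, then $\kappa(t)=o(t)$.
\end{lemma}

\begin{proof}
We may normalize every factor $\ell$ of a nonzero $p$ by $\ell(e)=1$. Let $L$ be a Lipschitz constant for all such $\ell$. Put
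\[
\varepsilon(t)=t^{-2}\max_\pm\dist(x\pm t(z-x),Q).
\]
This function is bounded on $(0,\infty)$, and in the flat case it tends to zero as $t\downarrow0$. Write $s=\ell(x)$, which is bounded uniformly in $\ell$. Nonnegativity of $\ell$ on $Q$ gives $s\pm t(\ell(z)-s)\geq-L\varepsilon(t)t^2$, and hence
\[
|\ell(z)|\leq s+s/t+L\varepsilon(t)t.
\]
If $s=0$, then $\ell(z)=0$. Otherwise, taking $t=n\sqrt s$ for any $n\geq1$ gives
\begin{equation}\label{eq:one}
|\ell(z)|\leq\left(\sqrt s+1/n+Ln\,\varepsilon(n\sqrt s)\right)\sqrt s.
\end{equation}
With $n=1$ we get $|\ell(z)|\leq M\sqrt{\ell(x)}$ for a constant $M>0$. Multiplying over the factors proves \eqref{eq:sqrt} with $\Lambda=M^k$.

Let $\kappa(t)$ be the supremum of $\max\{0,|p(z)|-p(x)/t\}$ over normalized $k$-products. Then \eqref{eq:lin} holds. Since $\theta\sqrt s-s/t\leq\theta^2t/4$, we have $\kappa(t)\leq\Lambda^2t/4$.

Suppose that $z-x$ is flat, and fix $\eta>0$. Taking $n$ large in \eqref{eq:one}, we find $s_0>0$ such that $|\ell(z)|\leq\eta\sqrt{\ell(x)}$ whenever $\ell(x)\leq s_0$. If $p(x)\leq s_0^k$, some factor satisfies this condition, so $|p(z)|\leq\eta M^{k-1}\sqrt{p(x)}$. If $p(x)>s_0^k$, then $|p(z)|\leq p(x)/t$ for $t\leq s_0^{k/2}/\Lambda$. Hence $\kappa(t)\leq\eta^2M^{2k-2}t/4$ for all small $t$.
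\end{proof}

\subsection{Two Constructions of Nonseparable Extendible Maps}

The first construction uses one configuration on each side.

\begin{enumerate}[label=(\Alph*)]
\item There are $a,b\in C$ with $a+b\in\inter C$, functionals $u_0,v_0\in C^*$ with $u_0(a)=v_0(b)=0$, and a nonzero $w\in V^*$ that grazes $C^*$ at $u_0$ and at $v_0$.
\item There are $f,g\in A_+(Q)$, points $x,y\in Q$ with $f(x)=g(y)=0$, and $z\in\aff Q$, such that $z-x$ grazes $Q$ at $x$ and $z-y$ grazes $Q$ at $y$. Moreover, some $h\in A(Q)$ satisfies $|h|\leq f+g$ on $Q$ and $h(z)>0$.
\end{enumerate}

\begin{lemma}\label{lem:flat}
Suppose that (A) and (B) hold and that at least one of the four grazings is flat. Then $(C,Q)$ is not $k$-exact for any $k$.
\end{lemma}

\begin{proof}
Fix $k$ and $e\in\inter Q$. The grazing conditions imply
\begin{equation}\label{eq:zeros}
w(a)=w(b)=0,\qquad f(z)=g(z)=0.
\end{equation}
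Choose a small $c\in V$ with $w(c)>0$ and $a+b\pm c\in C$. Choose $u_*$ so that $C^*$ contains the closed unit ball around it. Put
\[
\kappa_1(t)=t^{-1}\max_\pm\dist(u_0\pm tw,C^*),\qquad
\kappa_3(t)=t^{-1}\max_\pm\dist(v_0\pm tw,C^*).
\]
Let $\kappa_2$ and $\kappa_4$ be the functions that Lemma~\ref{lem:prod} provides at $x$ and at $y$. All four functions are $O(t)$, and at least one is $o(t)$. For small $t_1,\dots,t_4>0$, define
\begin{align*}
u&=u_0/t_1+\kappa_1(t_1)u_*, & X(p)&=p(x)/t_2+\kappa_2(t_2)p(e),\\
v&=v_0/t_3+\kappa_3(t_3)u_*, & Y(p)&=p(y)/t_4+\kappa_4(t_4)p(e).
\end{align*}
Then $u\pm w$ and $v\pm w$ belong to $C^*$, and $X(p),Y(p)\geq|p(z)|$ for every $k$-product $p$.

\emph{The extension.} Let
\[
R(p)=X(p)a+Y(p)b-p(z)c.
\]
For a $k$-product $p$ and the appropriate sign,
\[
R(p)=(X(p)-|p(z)|)a+(Y(p)-|p(z)|)b+|p(z)|(a+b\pm c)\in C.
\]
So the restriction $\rho$ of $R$ to $A(Q)$ is $k$-extendible.

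\emph{The Bell inequality.} For a linear map $\sigma:A(Q)\to V$, let
\[
S(\sigma)=u(\sigma(g))+v(\sigma(f))+w(\sigma(h)).
\]
If $\sigma(\ell)=\ell(q)c'$ with $q\in Q$ and $c'\in C$, then
\[
S(\sigma)\geq\left(g(q)+f(q)-|h(q)|\right)|w(c')|\geq0.
\]
Hence $S\geq0$ on all separable maps.

\emph{The violation.} By \eqref{eq:zeros},
\[
S(\rho)=u(a)X(g)+X(f)v(a)+v(b)Y(f)+Y(g)u(b)-w(c)h(z).
\]
Since $u_0(a)=f(x)=v_0(b)=g(y)=0$, there is a constant $M$, independent of the small numbers $t_i$, such that
\[
S(\rho)\leq M\left(\frac{\kappa_1(t_1)}{t_2}+\frac{\kappa_2(t_2)}{t_3}+\frac{\kappa_3(t_3)}{t_4}+\frac{\kappa_4(t_4)}{t_1}\right)-w(c)h(z).
\]
This bound is cyclic in the indices, so we may assume that $\kappa_4(t)=o(t)$. Take $(t_1,t_2,t_3,t_4)=(\eta^3t,\eta^2t,\eta t,t)$ with $0<\eta<1$. The first three fractions are $O(\eta)$, uniformly in small $t$. For fixed $\eta$, the fourth tends to zero with $t$. Choosing first $\eta$ and then $t$ small gives $S(\rho)<0$.
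\end{proof}

The second construction covers the case in which both sides are curved.

\begin{lemma}\label{lem:curved}
Let $a,a'\in C$ and $\xi\in V$ be linearly independent. Suppose that $a$ spans an extreme ray of $C$ and that $u(\xi)^2\leq u(a)u(a')$ for all $u\in C^*$. Suppose also that some $f\in A_+(Q)$ vanishes on $Q$ exactly at one point $x$, and that $z-x$ grazes $Q$ at $x$ for some $z\neq x$. Then $(C,Q)$ is not $k$-exact for any $k$.
\end{lemma}

\begin{proof}
With $e$ and $\Lambda$ as in Lemma~\ref{lem:prod}, let
\[
R(p)=p(e)a+p(x)a'+\Lambda^{-1}p(z)\xi.
\]
For a $k$-product $p$ and $u\in C^*$, inequality \eqref{eq:sqrt} gives
\[
\Lambda^{-1}|p(z)u(\xi)|\leq\sqrt{p(e)u(a)\,p(x)u(a')}\leq p(e)u(a)+p(x)u(a').
\]
Thus $R(p)\in C$, and the restriction $\rho$ of $R$ is $k$-extendible. Since $f(x)=f(z)=0<f(e)$, the points $e,x,z$ are affinely independent. So $\rho$ has rank three.

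Suppose that $\rho(\ell)=\sum_i\ell(q_i)c_i$ with $q_i\in Q$ and $c_i\in C$. Then $\sum_if(q_i)c_i=\rho(f)=f(e)a$. By extremality, $c_i$ is a multiple of $a$ whenever $q_i\neq x$. The range of $\rho$ therefore lies in the span of the two vectors $a$ and $\sum_{i:q_i=x}c_i$, a contradiction.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:cones} and~\ref{thm:main}}

\textbf{Sufficiency.} Let $C$ be simplicial and let $\rho$ be $1$-extendible. Each coordinate of $\rho$, in a basis that generates $C$, is nonnegative on $A_+(Q)$. It is therefore a nonnegative multiple of evaluation at a point of $Q$, and $\rho$ is separable.

Next let $Q$ be a product of $m$ simplices. Let $\ell_{j,i}$ be the barycentric coordinates of factor $j$, and let $q_{\mathbf i}$, with $\mathbf i=(i_1,\dots,i_m)$, be the vertices of $Q$. Every $\ell\in A(Q)$ satisfies
\begin{equation}\label{eq:bary}
\ell=\sum_{\mathbf i}\ell(q_{\mathbf i})\prod_{j=1}^m\ell_{j,i_j},
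\end{equation}
as one checks on the spanning set $\{\ell_{j,i}\}$. Applying an extension $R$ to \eqref{eq:bary} shows that $(C,Q)$ is $m$-exact.

\medskip\noindent
\textbf{Necessity.} Suppose that some pair is $k$-exact for some $k$, although $C$ is not simplicial and $Q$ is not a product of simplices. Among all such pairs, choose one that minimizes $\dim V+\dim Q$. By Lemma~\ref{lem:hered}, all proper exposed faces of $C$ and of $C^*$ are simplicial, and all proper exposed faces of $Q$ are products of simplices. Each $Q_q$ is also a product of simplices, so each $N_q$ is polyhedral.

\medskip\noindent
\emph{Step 1. Configuration (A) exists. Either it has a flat grazing, or $C$ satisfies the hypothesis of Lemma~\ref{lem:curved}.}

Fix $a'\in\inter C$ and let $B=\{u\in C^*:u(a')=1\}$. Then $A(B)=V$ and $A_+(B)=C$. The body $B$ is not a simplex, so $\dim B\geq2$. Its proper exposed faces are simplices. Its cones $N_u$, for $u\in\partial B$, are proper exposed faces of $C$ and hence simplicial.

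We claim that $B$ has regular points $u_0,v_0$ whose tangent functionals $a,b$ satisfy $a+b>0$ on $B$, that is, $a+b\in\inter C$. If $B$ is not a polytope, this follows from Lemma~\ref{lem:count}. If $B$ is a polytope, it is simplicial and simple. By (F2) it is a polygon with at least four sides, and we take the midpoints of two disjoint sides.

Choose a nonzero $d$ parallel to the tangent hyperplane of $B$ at $u_0$, flat if possible. Since $u_0(b)>0$, we can put
\[
w=d-\frac{d(b)}{u_0(b)}\,u_0.
\]
This vector is nonzero and annihilates $a$ and $b$. We can also write $w=d'+w(a')v_0$, where $d'$ annihilates $a'$ and $b$ and so is parallel to the tangent hyperplane at $v_0$. The identity
\[
u+t(d+\lambda u)=(1+\lambda t)\left(u+\frac{t}{1+\lambda t}\,d\right)
\]
shows that if $d$ grazes $B$ at $u$, then $d+\lambda u$ grazes $C^*$ at $u$, and that flatness is preserved. By (R2), configuration (A) holds, with a flat grazing if $d$ is flat.

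If no flat $d$ exists, (R3) gives $u(a)\geq\gamma|u-u_0|^2$ on $B$. Since $\dim B\geq2$, some $\xi\in V$ vanishes at $u_0$ and is not a multiple of $a$. After scaling $\xi$, we have $u(\xi)^2\leq u(a)$ on $B$, and so $u(\xi)^2\leq u(a)u(a')$ on $C^*$. The vectors $a,a',\xi$ are independent because $u_0(a')=1$. By (R1), $a$ spans an extreme ray.

\medskip\noindent
\emph{Step 2. Configuration (B) exists. Either it has a flat grazing, or $Q$ satisfies the hypothesis of Lemma~\ref{lem:curved}.}

Note that $\dim Q\geq2$. There are three cases.

\emph{$Q$ is a polytope.} If the identity in (F3) held for all pairs of faces, it would hold for all families by induction. So there are faces $F,G$ and a point
\[
z\in(\aff F\cap\aff G)\setminus\aff(F\cap G).
\]
Let $f,g\in A_+(Q)$ have zero sets $F,G$ in $Q$, and let $x,y$ lie in the relative interiors of $F,G$. Then $z-x$ and $z-y$ are flat at $x$ and $y$. Choose an affine $h$ that vanishes on $F\cap G$ and has $h(z)>0$. At every vertex outside $F\cap G$ we have $f+g>0$. After scaling $h$, the inequality $|h|\leq f+g$ holds at all vertices, and hence on $Q$.

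In the other two cases Lemma~\ref{lem:count} applies to $Q$. We will find regular points $x,y$ with tangent functionals $f,g$ such that $f+g>0$ on $Q$, and a point $z$ with $f(z)=g(z)=0$. By (R2), configuration (B) then holds with the constant function $h=\min_Q(f+g)$.

\emph{$Q$ is not a polytope and has a face of dimension $\dim Q-1$.} Take $x$ in the relative interior of that face, and let $f$ be its tangent functional. At most two supporting hyperplanes are parallel to $\{f=0\}$. By Lemma~\ref{lem:count}, some tangent functional $g$ has $f+g>0$ on $Q$ and a zero hyperplane that meets $\{f=0\}$. Let $z$ be a common zero. Then $z-x$ is flat at $x$.

\emph{$Q$ has no face of dimension $\dim Q-1$.} Take any regular point $x$, with tangent functional $f$. Choose a nonzero $d$ parallel to $\{f=0\}$, flat if possible. Let $x^+$ be the boundary point on the ray from $e$ in direction $d$. By the common Lipschitz bound, the tangent functionals at regular points in a small neighborhood $U\subseteq\partial Q$ of $x^+$ satisfy $g(x^+)<1=g(e)$. They are therefore not constant along $d$.

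There are infinitely many of these functionals. Otherwise their zero sets would cover $U$, which has positive surface measure, and one of them would be a face of dimension $\dim Q-1$. By Lemma~\ref{lem:count} we can choose one of them, $g$, with $f+g>0$ on $Q$. Let $z$ be the zero of $g$ on the line $x+\R d$. Then $f(z)=0$, and $z\neq x$ because $g(x)>0$. If $d$ is flat, so is $z-x$. If no flat $d$ exists, (R3) shows that $f$ vanishes on $Q$ only at $x$, as Lemma~\ref{lem:curved} requires.

\medskip\noindent
\emph{Step 3.} If either configuration has a flat grazing, Lemma~\ref{lem:flat} contradicts exactness. Otherwise Lemma~\ref{lem:curved} does. This proves necessity.

\medskip\noindent
\textbf{The case $k=1$.} Sufficiency was shown above. Let $(C,Q)$ be $1$-exact with $C$ not simplicial. Then $Q$ is a product of simplices. Since $1$-exactness depends on $Q$ only through the cone $A_+(Q)$, every base of the cone over $Q$ is a product of simplices too.

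If $Q$ is not a simplex, it has a parallelogram face, whose vertices satisfy $q_1+q_3=q_2+q_4$ and no other linear relation in that cone. Choose $\phi\in A(Q)$ positive on $Q$ and not constant on this face. The base $\{\phi=1\}$ has a quadrilateral face with vertices $q_i/\phi(q_i)$, and this face is not a parallelogram. But every two-dimensional face of a product of simplices is a triangle or a parallelogram. Hence $Q$ is a simplex. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

Let $C$ be the cone generated by $P$.

\medskip\noindent
\textbf{Upper bound.} Equation \eqref{eq:bary} gives $k^*\leq m$. Let $P$ have vertices $r_1,\dots,r_N$, suppose that $k=N-\dim P\leq m$, and let $\rho$ have a $k$-extension $R$. Define $\pi:\R^N\to V$ by $\pi(\mu)=\sum_l\mu_lr_l$. For each factor $j$ of $Q$, let
\[
\Gamma_j=\Big\{\sum_i\mu^{j,i}\;:\;\mu^{j,i}\in\R^N_+\text{ and }\pi(\mu^{j,i})=\rho(\ell_{j,i})\text{ for all }i\Big\}.
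\]
These are convex subsets of the affine space $\pi^{-1}(\rho(1))$, which has dimension $k-1$.

Any $k$ of them intersect. Indeed, for a set $J$ of $k$ factors, choose a preimage in $\R^N_+$ of each vector $R(\prod_{j\in J}\ell_{j,i_j})\in C$. The sum of these preimages belongs to $\Gamma_j$ for every $j\in J$. By Helly's theorem, some $\mu$ belongs to all the $\Gamma_j$. For each $l$ with $\mu_l>0$, let $q_l\in Q$ have coordinates $\ell_{j,i}(q_l)=\mu^{j,i}_l/\mu_l$. Then $\rho(\ell)=\sum_l\ell(q_l)\mu_lr_l$, so $\rho$ is separable.

\medskip\noindent
\textbf{Lower bound.} Let $2\leq n\leq m$. Suppose that $P$ has a unique supporting hyperplane at a point $\tau_0$, and that this hyperplane misses $n$ distinct extreme points $r_1,\dots,r_n$. We show that $k^*\geq n$. Since $Q$ has a face isomorphic to $[0,1]^n$, Lemma~\ref{lem:hered} lets us assume that $Q=[0,1]^n$. Write $s_j$ for the coordinates and $\iota_j$ for the unit vectors.

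Uniqueness of the supporting hyperplane implies that $\tau_0+\lambda r_j\in\inter C$ for all $j$ and some small $\lambda>0$. Hence some $\tau\notin C$ near $\tau_0$ satisfies $\tau+\lambda r_j\in C$ for all $j$. Put
\[
R(p)=p(0)\tau+\lambda\sum_{j=1}^np(\iota_j)r_j.
\]
The functions $s_j$ and $1-s_j$ generate $A_+(Q)$. Let $p$ be a product of $n-1$ of them. Some coordinate $j$ does not appear in $p$, so $p(\iota_j)=p(0)$ and $R(p)\in C$. The restriction $\rho$ of $R$ is therefore $(n-1)$-extendible.

If $\rho$ were separable, we could write $\rho(\ell)=\sum_{y\in\{0,1\}^n}\ell(y)c_y$ with $c_y\in C$. Since $\rho(s_j)=\lambda r_j$ spans an extreme ray, $c_y$ is a multiple of $r_j$ whenever $y_j=1$. Thus $c_y=0$ if $y$ has at least two ones, and $c_{\iota_j}=\lambda r_j$. Evaluating $\rho(1)$ gives $c_0=\tau\notin C$, a contradiction.

For a polytope, take $\tau_0$ in the relative interior of a facet that misses $\nu$ vertices. A facet that is a simplex misses $N-\dim P$ vertices. This proves (ii).

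Suppose that $P$ is not a polytope, and fix $e\in\inter P$. Given $q\in P\setminus\{e\}$, let $x^+$ be the boundary point beyond $e$ on the ray from $q$ through $e$. A tangent functional $g$ at a regular point near $x^+$ has $g(x^+)<g(e)$, so $g(q)>1$. Thus the tangent functionals have no common zero in $P$, and by compactness the same is true of finitely many of them. One of these is positive at infinitely many extreme points. We may therefore take $n=m$ when $m\geq2$, which proves (i). \qed

\subsection{Proof of Proposition~\ref{prop:bracket}}

A bracketed model is the product of the simplices spanned within its groups. Conversely, let a choice-function model be a product of simplices. Its vertices are the allowable choice functions, and we label them $(i_1,\dots,i_m)$.

Each coordinate of a rule is affine, so on the vertices it is a sum of functions of single labels. It takes at most two values, so it depends on at most one label. Two nonconstant coordinates belonging to the same menu depend on the same label, since otherwise both could equal one. Group the menus by this label, placing menus with a constant choice in any group. Behaviors on different groups then combine freely. The rule on group $j$ is an injective affine function of factor $j$, so the allowable behaviors on that group are affinely independent. They lie in a hyperplane that misses the origin, so they are linearly independent. \qed

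\subsection{Proof of Theorem~\ref{thm:many}}

As in Section~\ref{app:setup}, we regard rules that satisfy the separable restrictions as multilinear forms on the spaces $A(P_t)$.

\medskip\noindent
\textbf{Sufficiency.} Suppose that DMs $2,\dots,T$ are resolved. Write $P_t$ as a product of $m_t$ simplices, with $m_t=1$ if $t\notin\mathcal R$, and take $k\geq\max_tm_t$. In an extension of $\rho$, keep one copy of DM $1$ and $m_t$ copies of each DM $t\geq2$. To copy $j$ of DM $t$, apply a barycentric coordinate of factor $j$ of $P_t$. For each profile $\mathbf q=(q_2,\dots,q_T)$ of vertices, this gives a vector $c_{\mathbf q}$ in the cone generated by $P_1$. The separable rule $\sum_{\mathbf q}c_{\mathbf q}\otimes q_2\otimes\dots\otimes q_T$ agrees with $\rho$ whenever one barycentric coordinate is applied to each DM $t\geq2$. These coordinates span $A(P_t)$, so the two rules are equal.

\medskip\noindent
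\textbf{Necessity.} Suppose that DMs $1$ and $2$ are unresolved. Give every other DM, and each of her replicas, a fixed rule that is used independently. Marginals of separable rules are separable, so it suffices to treat $T=2$.

Under (a), we may take DM $1$ to be outside $\mathcal R$. Theorem~\ref{thm:main} then applies, whether or not DM $2$ is replicated.

Under (b), we define an exposed face $D_t$ of $A_+(P_t)$ that is not simplicial. If $t\notin\mathcal R$, let $D_t=A_+(P_t)$. If $t\in\mathcal R$, then by (F4) some vertex $q_t$ lies on more than $\dim P_t$ facets. Let $D_t=N_{q_t}$, which has dimension $\dim P_t$ and one extreme ray for each of these facets.

Let $\Sigma$ be the closed convex cone generated by the products of an element of $D_1^*$ and an element of $D_2^*$. By the case $k=1$ of Theorem~\ref{thm:cones}, some bilinear form $\omega\notin\Sigma$ is nonnegative on $D_1\times D_2$. After a small perturbation, it is positive on nonzero pairs. Apply Lemma~\ref{lem:extend} on each side and rescale. We obtain a joint rule $\rho_0$ that satisfies the separable restrictions and restricts to $\omega$ on $\spn D_1\times\spn D_2$.

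For each replicated DM, independently, draw one replica uniformly to take part in $\rho_0$, and let the other replicas follow $q_t$. The resulting marginal $\rho_k$ is $k$-marginalizable. For $t\in\mathcal R$, all functions in $D_t$ vanish at $q_t$. Hence $\rho_k$ restricts to $k^{-r}\omega$, where $r\leq2$ is the number of replicated DMs among the two.

Every separable rule restricts to an element of $\Sigma$. A linear functional that is nonnegative on $\Sigma$ and negative at $\omega$ therefore gives one Bell inequality that every $\rho_k$ violates, by a fixed multiple of $k^{-r}$. This proves necessity and the distance bounds. \qed

\end{document}
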